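# Minimax Regret for Online Selection of Generative Models by Fréchet Distance, for Every Reference Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In online model selection, a learner tries to sample from the generative model with the smallest Fréchet Distance (FD) to a reference dataset. For Gaussian embeddings, Hu, Leung and Farnia (2025) proved a regret bound of order $T^{3/4}$ for an algorithm that is given norms of the models' covariance matrices. We determine the minimax regret of this problem, up to logarithmic factors, for every reference covariance, every horizon $T$, and every bound $L$ on the FD of the best model. One algorithm attains this rate without knowing $L$ or any parameter of the models, and its guarantee needs no rank or eigenvalue condition. For $G$ models, an identity reference covariance in dimension $d$, and $1\le L\le d$, the rate is
$$Gd+L\sqrt{GT}+\min\{dT,\ L\sqrt{dGT},\ LdG\}.$$
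The upper bound rests on a new optimistic FD score that remains informative with far fewer than $d$ samples.

## 1 INTRODUCTION

The Fréchet Distance between embedded real and generated data is a standard way to rank generative models (Heusel et al., 2017). Since generation is expensive, Hu et al. (2025) formulated the ranking task as a multi-armed bandit in which every query to an inferior model incurs regret. Their main theorem gives an optimistic FD score, that is, a lower confidence bound, whose error after $n$ samples is of order $n^{-1/4}$. The resulting FD-UCB algorithm has regret $\widetilde O(T^{3/4})$.

Better FD estimators have appeared since then. Suppose that all covariances are at most $I_d$ and all means lie within unit distance of the reference mean. The estimator of Chen et al. (2026) then needs $O(d/\epsilon^2)$ samples for error $\epsilon\le1$, and a routine UCB argument turns it into regret $\widetilde O(\sqrt{dGT}+Gd^2)$. So the exponent $1/2$ follows from known results.

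That bound treats selection as worst-case estimation. However, a learner only has to certify that a model is worse than the best one. This should be easier when the best model is good or when the reference spectrum decays. We quantify both effects. Our contributions are:

- An optimistic FD score that is computed from the samples and the reference alone, and whose error decreases with the score itself (Theorem 1).
- A regret bound that adapts to the best score $L$ and to the reference spectrum (Theorem 2). In the normalized setting above, where $L\le d+1$, it is at most $\widetilde O(\sqrt{LGT}+Gd(1+L))$.
- A lower bound that matches up to logarithmic factors for every reference covariance, every $L$ and every horizon (Theorem 3).

## 2 RELATED WORK

**Online selection of generative models.** We use the protocol and the Gaussian model of Hu et al. (2025). Rezaei et al. (2025) and Dibaei Nia and Farnia (2026) compete with the best mixture of models, which is a different objective. The latter obtain $\widetilde O(\sqrt T)$ regret for FD, assuming bounded embeddings, eigenvalue lower bounds and an interior optimum. Tran-Thanh and Yu (2014) study bandits with general functionals. Our selection rule is the UCB principle (Auer et al., 2002), with median boosting as in Bubeck et al. (2013).

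**Estimation of FD.** Chen et al. (2026) obtain the optimal worst-case sample complexity by debiasing an expansion of the matrix square root. Odunlami (2026) constructs an exactly unbiased estimator from $n\ge2d+1$ samples, with a dimension-dependent variance bound. Our Lemma 1 uses a different unbiased estimator. Its linear term is the one in the expansion of Chen et al., and its remainder has a dimension-free bound.

**Tolerant testing.** Certifying that FD exceeds $L$ is a tolerant testing problem. Regimes between testing and estimation were found for discrete distributions by Canonne et al. (2021) and for Gaussian means by Kania et al. (2025). Our term $L\sqrt{dGT}$ is an analogue for covariances.

**Proof techniques.** We use moment matching (Cai and Low, 2011; Wu and Yang, 2016) and Hermite expansions of likelihood ratios (Kunisky et al., 2019). We also use spherical integrals and their second moments, familiar from spike detection (Onatski et al., 2013; Perry et al., 2018), and the triangular coupling of Talagrand (1996).

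## 3 PRELIMINARIES

### 3.1 Fréchet Distance

The reference mean and covariance are known. After a translation and a rotation, the mean is $0$ and the covariance is $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_d)$, of rank $d_0\ge1$. The FD of $\mathcal N(\mu,\Sigma)$ is
$$F=\|\mu\|^2+B^2(\Sigma,\Lambda),\qquad B^2(\Sigma,\Lambda)=\mathrm{Tr}\big[\Sigma+\Lambda-2(\Lambda^{1/2}\Sigma\Lambda^{1/2})^{1/2}\big].$$
It equals the minimum of $\mathbb E\|x-y\|^2$ over couplings of the two Gaussians (Dowson and Landau, 1982). In particular, $\sqrt F$ obeys the triangle inequality.

Put $\tau_k=\sum_{i\ge k}\lambda_i$ and $\tau=\tau_1$, with $\lambda_k=\tau_k=0$ for $k>d$. An optimal coupling shows that
$$\mathrm{Tr}\,\Sigma\le2(F+\tau),\qquad \|\Sigma\|_2^{1/2}\le\sqrt{\lambda_1}+\sqrt F.\tag{1}$$

### 3.2 Notation

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants. We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$.

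## 4 ONLINE EVALUATION OF GENERATIVE MODELS

There are $G\ge2$ models. Model $g$ produces independent embeddings from an unknown $\mathcal N(\mu_g,\Sigma_g)$ and has score $\mathrm{FD}_g$. In each of $T\ge G$ steps, the learner picks a model $g_t$ and receives $b$ samples from it. Let $\mathrm{FD}^*=\min_g\mathrm{FD}_g$ and $\Delta_g=\mathrm{FD}_g-\mathrm{FD}^*$. Then
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Delta_{g_t}.$$

Let $N=bT/G$ be the average number of samples per model. The reference spectrum enters our bounds through
$$\Phi(L,N)=\max_{1\le k\le d}\ \min\Big\{L\sqrt{k\,(k\wedge N)},\ \ (k\wedge N)\big(\tau_k+\sqrt{L\tau_k}\big)\Big\}.\tag{2}$$

## 5 FRÉCHET DISTANCE-BASED ONLINE EVALUATION AND SELECTION

Take $n+1$ samples from $\mathcal N(\mu,\Sigma)$. Orthogonal contrasts turn them into the sample mean $\bar x$ and a $d\times n$ matrix $X$ with independent $\mathcal N(0,\Sigma)$ columns. Let $X_i$ denote row $i$. We subject each candidate value $x\ge0$ of the FD to two tests. The absolute constants $\kappa,K_0,n_0$ below are fixed in Appendix A.

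**The first test.** Let $\Gamma\succeq0$ be diagonal and supported on the first $k\le n/2$ coordinates. Let $Y$ consist of the first $k$ rows of $\Gamma^{1/2}X$, and let $\Xi$ be a standard Gaussian $k\times n$ matrix. Define
$$Q(X,\Gamma)=\frac{\|X\|_F^2}{n}+\mathrm{Tr}\,\Gamma-\frac2\pi\int_0^\infty\mathbb E_\Xi\log\frac{\det[(\Xi+Y/s)(\Xi+Y/s)^\top]}{\det[\Xi\Xi^\top]}\,ds .$$
This is an unbiased estimator of $B^2(\Sigma,\Gamma)$.

Let $m=d\wedge\lfloor n/2\rfloor$, and let $\Lambda'$ be $\Lambda$ with all but its first $m$ diagonal entries set to zero. Put $\hat\sigma=2\|X\|_2/\sqrt n$ and $y=(\sqrt x+\sqrt{\tau_{m+1}})^2$. The value $x$ passes if
$$\|\bar x\|^2+Q(X,\Lambda')\le y+30\hat\sigma\sqrt{y/n}+70(y+\tau)/n.\tag{3}$$

**The second test.** This test is coarser, but it uses the reference eigenvalues that the first one discards. For $j\le d_0$, let $X^{(j)}$ have rows $\lambda_i^{-1/2}X_i$, $i\le j$.

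For $1\le j\le n/2$, put $V_j=Q(X^{(j)},I_j)_+$. For $j>n/2$, put $\theta=\kappa\sqrt{n/j}$, $R_j=\|X^{(j)}\|_F^2/n$ and
$$V_j=\frac1\theta\Big[2\log\mathbb E_u e^{-\theta\|X^{(j)}u\|^2/2}+j\log(1+\theta)+\frac{\theta(R_j-j)}{1+\theta}\Big]_++(R_j-2j)_+,\tag{4}$$
where $u$ is uniform on the unit sphere of $\mathbb R^n$. Also put $V_0=\|\bar x\|^2+\sum_{i>d_0}\|X_i\|^2/n$.

Write $w_j=\lambda_j-\lambda_{j+1}$ and $\gamma_k=1+k/n$. Let $k(x)$ be the smallest minimizer of $x\sqrt{\gamma_k}+\tau_{k+1}$ over $0\le k\le d$. The value $x$ passes if, for $k=k(x)$,
$$V^{[k]}:=V_0+\sum_{j=1}^{d_0}w_j\sqrt{\gamma_{j\wedge k}}\,V_j\ \le\ K_0\big(x\sqrt{\gamma_k}+\tau/n\big).\tag{5}$$

The optimistic score $\underline F$ is the infimum of the values that pass both tests. All large values pass, so it is finite.

**Theorem 1 (Optimistic FD score).** *Let $n\ge n_0$. Let $\mathcal N(\mu,\Sigma)$ be any Gaussian, with FD equal to $F$, and put $\sigma^2=\|\Sigma\|_2$. With probability at least $0.9$,*
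$$\underline F\ \le\ F\ \le\ \underline F+C\Big(\sigma\sqrt{\underline F/n}+\frac{\underline F+\tau}{n}+\omega_n(\underline F)\Big),\tag{6}$$
*where*
$$\omega_n(x)=\min\Big\{\tau_{m+1}+\sqrt{x\tau_{m+1}},\ \ \min_{0\le k\le d}\big(x\sqrt{\gamma_k}+\tau_{k+1}\big)\Big\}.$$

The proof is in Appendix A.1. Note that $\omega_n=0$ once $n\ge2d_0$.

**Remark 1 (No model-dependent parameters).** The guarantee of Hu et al. (2025) needs $\mathrm{Tr}\,\Sigma_g$, $\mathrm{Tr}\,\Sigma_g^2$ and $\|\Sigma_g\|_2$ as inputs. It also needs a positive definite reference and a burn-in set by the effective rank of $\Sigma_g$. Theorem 1 needs none of these.

> **Algorithm 1: Adaptive FD-UCB**
>
> **Input:** the reference, $T$, $b$, and $\delta\in(0,1)$. Let $r$ be the smallest odd integer with $r\ge4\log(GT/\delta)$. Give every model index $0$.
>
> For $t=1,\dots,T$:
> 1. Pick a model $g_t$ of smallest index and draw $b$ samples from it.
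> 2. Let $n$ be the largest integer such that this model has at least $r(n+1)$ samples.
> 3. If $n\ge n_0$, split its first $r(n+1)$ samples into $r$ equal groups. Set its index to the median of the $r$ scores $\underline F$.

**Theorem 2 (Regret of Adaptive FD-UCB).** *For any Gaussian models, put $L=\mathrm{FD}^*$ and $\bar\sigma^2=\min\{\max_g\|\Sigma_g\|_2,\ \lambda_1+L\}$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\lesssim\bar\sigma\sqrt{\frac{rLGT}{b}}+\frac{rG}{b}\big(L+\tau+\Phi(L,N)\big)+\Big(1+\frac rb\Big)\sum_g\Delta_g .$$
*The first term may be replaced by $\frac rb\sum_{g:\Delta_g>0}\bar\sigma^2L/\Delta_g$.*

The proof is in Appendix A.2.

**Remark 2 (Comparison with earlier bounds).** We always have $\Phi\le Ld$, which gives the normalized bound in the introduction.

Also, $\tau_k\le(\mathrm{Tr}\,\Lambda^{1/2})^2/k$. Applying $\min\{a_1,a_2+a_3\}\le\sqrt{a_1a_2}+a_3$ in (2) gives $\Phi\le2\,\mathrm{Tr}[\Lambda^{1/2}]\sqrt{LN}$. Thus the factor $\mathrm{Tr}\,\Lambda^{1/2}$, which multiplies $T^{3/4}$ in the bound for FD-UCB, multiplies at most $\sqrt{LGT/b}$ here, up to a logarithm.

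If some model matches the reference, the regret is $O(r(G\tau+\sum_g\Delta_g))$, however small the gaps are.

## 6 MINIMAX REGRET OF FD-BASED SELECTION

Fix $\Lambda$. Let $\mathfrak R(L,U)$ be the minimax expected regret over Gaussian instances with $\mathrm{FD}^*\le L$ and $\max_g\mathrm{FD}_g\le U$. The learner may know $L$ and $U$. Some bound $U$ is necessary, because otherwise the first query already has unbounded worst-case regret.

**Theorem 3 (Minimax regret).** *For every $\Lambda$, every $L\ge0$ and $U\ge2(L+\tau)$, and all $T\ge G\ge2$ and $b\ge1$,*
$$\mathfrak R(L,U)\gtrsim GU+\sqrt{\frac{L(L+\lambda_1)GT}{b}}+\frac{G\,\Phi(L,N)}{b\,\log^8(ed)},$$
$$\mathfrak R(L,U)\lesssim\Big(GU+\sqrt{\frac{L(L+\lambda_1)GT}{b}}+\frac{G\,\Phi(L,N)}{b}\Big)\log T .$$
*Algorithm 1 with $\delta=1/T$ attains the upper bound for all $L$ and $U$ simultaneously.*

The proof is in Appendix B.

For example, let $\Lambda=I_d$, $b=1$, $1\le L\le d$ and $U=4d$. The choice $k=\lceil d/2\rceil$ attains (2) up to a constant, so
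$$G\Phi\asymp\min\{dT,\ L\sqrt{dGT},\ LdG\}.$$
This gives the rate in the abstract. The middle expression reflects the fact that $n\ll d$ samples can leave the FD uncertain by a multiplicative factor of about $\sqrt{d/n}$.

## 7 CONCLUSION

We determined how the cost of FD-based selection depends on the reference spectrum and on the quality of the best model, and gave one algorithm that adapts to both. The characterization leaves a logarithmic gap, and the constants are not optimized. Like the main theorem of Hu et al. (2025), it assumes Gaussian embeddings. We treat the integrals in the score as exact and make no claim about running time or empirical performance. Selection by Inception Score is not addressed.

## A PROOFS IN SECTION 5: FD-BASED EVALUATION

Throughout, $n\ge n_0$ for a sufficiently large absolute constant $n_0$. Let $S_j$ be the covariance of a column of $X^{(j)}$, and put
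$$f_j=B^2(S_j,I_j),\qquad f_0=\|\mu\|^2+\sum_{i>d_0}\Sigma_{ii}.$$

Let $\psi(y)=y-\log(1+y)$ and $\eta(y)=y^2\wedge|y|$. For $y\ge-1/2$, $s\ge0$, $0\le a\le1$ and real $z$, we have the elementary relations
$$\psi(y)\asymp\eta(y),\qquad(\sqrt s-1)^2\asymp\eta(s-1),\qquad a^2\eta(z)\le\eta(az)\le a\,\eta(z).\tag{7}$$

### A.1 Proof of Theorem 1: Optimistic FD Score

The proof uses Lemmas 1–3 below. We show that, with probability at least $0.9$, the value $F$ passes both tests and every passing value satisfies the upper bound in (6).

**(1) The first test.** Put $\bar\tau=\tau_{m+1}$, $F'=\|\mu\|^2+B^2(\Sigma,\Lambda')$ and $\hat F=\|\bar x\|^2+Q(X,\Lambda')$. The triangle inequality gives $|\sqrt{F'}-\sqrt F|\le\sqrt{\bar\tau}$. Applying (1) to the reference $\Lambda'$ gives $\sigma^2\le\mathrm{Tr}\,\Sigma\le2(F'+\tau)$.

The $L^2$ norm of $\|\bar x\|^2-\|\mu\|^2$ is at most $2\sigma\|\mu\|/\sqrt n+\sqrt3\,\mathrm{Tr}\,\Sigma/n$. Together with Lemma 1, this gives
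$$\|\hat F-F'\|_{L^2}\le3\sigma\sqrt{F'/n}+7(F'+\tau)/n.$$

The variable $\|X\|_2^2$ dominates $\sigma^2\chi_n^2$, and $\mathbb E\|X\|_2\le\sigma\sqrt n+\sqrt{\mathrm{Tr}\,\Sigma}$ by the Chevet–Gordon inequality (Gordon, 1985). So, by the Chebyshev and Markov inequalities, with probability at least $0.97$,
$$|\hat F-F'|\le30\sigma\sqrt{F'/n}+70(F'+\tau)/n,\qquad\sigma\le\hat\sigma\lesssim\sigma+\sqrt{\mathrm{Tr}\,\Sigma/n}.$$

On this event $x=F$ passes (3), because then $y\ge F'$. Conversely, if $x$ passes (3), then
$$F'-y\lesssim\sigma\sqrt{(y+F')/n}+(y+F'+\tau)/n.\tag{8}$$
The AM–GM inequality, $\sigma^2\le2(F'+\tau)$ and $n\ge n_0$ now give $F'\lesssim y+\tau/n$. Hence $y+F'\lesssim x+\bar\tau+\tau/n$ and $\sigma^2\lesssim x+\tau$.

Substitute these bounds in (8), and use
$$\sigma\sqrt{(\bar\tau+\tau/n)/n}\le\sigma^2/n+\bar\tau+\tau/n,\qquad F\le F'+2\sqrt{F'\bar\tau}+\bar\tau.$$
The result is
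$$F-x\lesssim\sigma\sqrt{x/n}+(x+\tau)/n+\bar\tau+\sqrt{x\bar\tau}.\tag{9}$$

**(2) The second test.** Lemma 2(a), Lemma 3, (1) and $\sum_jjw_j=\tau$ give
$$\mathbb EV^{[k]}\lesssim F\sqrt{\gamma_k}+\tau/n.$$
Let $K_0$ be $100$ times the implied constant. Since $k(F)$ is deterministic, $F$ passes (5) with probability at least $0.99$.

With probability at least $0.98$, we have $\|\bar x-\mu\|^2\le100\,\mathrm{Tr}\,\Sigma/n$, and $\sum_{i>d_0}\|X_i\|^2/n$ is at least half its mean. Then $f_0\lesssim V_0+(F+\tau)/n$.

Call $j\ge1$ good if the conclusion of Lemma 2(b) holds for it. By Markov's inequality, with probability at least $0.98$ the good indices carry at least half of $\sum_jw_jf_j$. Fix any $k$.

- For good $j\le2k$, use $f_j\lesssim\sqrt{\gamma_j}V_j+j/n$ and $\gamma_j\le2\gamma_{j\wedge k}$.
- For good $j>2k$, use $f_j\lesssim V_j+j$ and $\sum_{j>2k}jw_j\le2\sum_{j>k}(j-k)w_j=2\tau_{k+1}$.

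Apply Lemma 3 and absorb the term $F/n$. This gives $F\lesssim V^{[k]}+\tau_{k+1}+\tau/n$ for all $k$ simultaneously. So every $x$ that passes (5) satisfies
$$F\lesssim\min_k\big(x\sqrt{\gamma_k}+\tau_{k+1}\big)+\tau/n.\tag{10}$$

**(3) Combining the tests.** The failure probabilities sum to at most $0.08$. Outside these failures $F$ passes both tests, so $\underline F\le F$. The bounds (9) and (10) are continuous in $x$, so they hold at $x=\underline F$. ∎

### A.2 Proof of Theorem 2: Regret of Adaptive FD-UCB

**(1) We show that $n\,\omega_n(L)\le6\Phi(L,n)$.** If $m=d$, the left side is zero. Otherwise put $\phi=\Phi(L,n)/n$. For $m<k\le d$ we have $k\wedge n\ge n/2$ and $\gamma_k\le3k/n$, so
$$\min\big\{L\sqrt{\gamma_k},\ \tau_k+\sqrt{L\tau_k}\big\}\le3\phi.$$
Take the smallest $k\in(m,d+1]$ with $\tau_k+\sqrt{L\tau_k}\le3\phi$. If $k=m+1$, then $\omega_n(L)\le3\phi$. Otherwise $L\sqrt{\gamma_{k-1}}\le3\phi$, and $\omega_n(L)\le L\sqrt{\gamma_{k-1}}+\tau_k\le6\phi$.

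**(2) The indices are valid.** Draw each model's sample sequence in advance. The values of $\underline F$ that satisfy (6) form an interval. By Hoeffding's inequality, a median of $r$ independent scores leaves this interval with probability at most $e^{-r/4}$. Take a union bound over the $G$ models and the $T$ possible numbers of picks. With probability at least $1-\delta$, every computed median satisfies (6). On this event, the index of the picked model is always at most $L$.

**(3) Summing the gaps.** Suppose model $g$ is picked $T_g\ge1$ times. Let $n_g$ be its value of $n$ just before the last pick. Then $b(T_g-1)<r(n_g+2)$ and $rn_g\le bT_g$.

If $n_g<n_0$, then $T_g\lesssim1+r/b$. Otherwise (6) and step (1) give
$$n_g\Delta_g\lesssim\|\Sigma_g\|_2^{1/2}\sqrt{Ln_g}+L+\tau+\Phi(L,n_g).\tag{11}$$
By (1), $\|\Sigma_g\|_2^{1/2}\le\sqrt{\lambda_1}+\sqrt L+\sqrt{\Delta_g}$. The resulting term $\sqrt{Ln_g\Delta_g}$ is absorbed by AM–GM. Hence (11) holds with $\bar\sigma$ in place of $\|\Sigma_g\|_2^{1/2}$.

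For these models, $T_g\Delta_g\le\Delta_g+2(r/b)n_g\Delta_g$. Sum over them, using
$$\sum_g\sqrt{n_g}\le\sqrt{GbT/r},\qquad\sum_g\Phi(L,n_g)\le\sum_g\Big(1+\frac{n_g}N\Big)\Phi(L,N)\le2G\,\Phi(L,N).$$
This proves the first bound. For the gap-dependent form, apply AM–GM in (11) to the product $\bar\sigma\sqrt{Ln_g}=\sqrt{n_g\Delta_g}\,\sqrt{\bar\sigma^2L/\Delta_g}$. ∎

### A.3 Concentration of the Log-Determinant Estimator

**Lemma 1 (Dimension-free error).** *Let $\Gamma$ be as in Section 5 and let $\beta=B^2(\Sigma,\Gamma)$. Then $\mathbb EQ(X,\Gamma)=\beta$ and*
$$\|Q(X,\Gamma)-\beta\|_{L^2}\le\sqrt{2\|\Sigma\|_2\beta/n}+(\mathrm{Tr}\,\Sigma+\mathrm{Tr}\,\Gamma)/n.$$

*Proof.* Write $X=\Sigma^{1/2}W$ with $W$ standard Gaussian. Let $a_1\ge\dots\ge a_k$ and $v_1,\dots,v_k$ be the singular values and right singular vectors of the first $k$ rows of $\Gamma^{1/2}\Sigma^{1/2}$. Then $\beta=\mathrm{Tr}\,\Sigma+\mathrm{Tr}\,\Gamma-2\sum_ia_i$.

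Rotating $Y$ on the left does not change $Q$. So we may assume that $Y$ has rows $a_iZ_i$, where the $Z_i=v_i^\top W$ are the rows of a standard Gaussian matrix $Z$.

**(1) Decomposition.** Put $\rho_i^2=a_i^2/(a_i^2+s^2)$. Let $P_s$ be the operator that replaces each $Z_i$ by $\rho_iZ_i+(1-\rho_i^2)^{1/2}\Xi_i$ and averages over $\Xi$. It multiplies a Hermite monomial with row degrees $l_1,\dots,l_k$ by $\prod_i\rho_i^{l_i}$. The integrand in $Q$ equals
$$\sum_i\log(1+a_i^2/s^2)+P_sh,\qquad h=\log\det ZZ^\top-\mathbb E\log\det ZZ^\top .$$

By Gram–Schmidt, $h=\sum_ih_i$, where $h_i$ is the centered logarithm of the squared distance from $Z_i$ to the span of the earlier rows. Given those rows, this squared distance is $\chi^2_{n-i+1}$.

Put $q_i=\|Z_i\|^2/n-1$ and $e_i=h_i-q_i$. We have $P_sq_i=\rho_i^2q_i$ and
$$\frac2\pi\int_0^\infty\log(1+a_i^2/s^2)\,ds=2a_i,\qquad\frac2\pi\int_0^\infty\rho_i^2\,ds=a_i.$$
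Therefore
$$Q-\beta=\Big(\frac{\|X\|_F^2}n-\mathrm{Tr}\,\Sigma-\sum_ia_iq_i\Big)-\sum_i\frac2\pi\int_0^\infty P_se_i\,ds.\tag{12}$$

**(2) The remainder.** The function $e_i$ depends only on rows $1,\dots,i$. It is even in $Z_i$ and has mean zero given the earlier rows. So each Hermite monomial in $e_i$ has degree at least $2$ in row $i$ and degree $0$ in all later rows.

It follows that $\|P_se_i\|_{L^2}\le\rho_i^2\|e_i\|_{L^2}$. It also follows that the integrals in (12) converge absolutely, are centered, and are mutually orthogonal.

We have $\mathrm{Cov}(\log\chi_\nu^2,\chi_\nu^2)=2$ and $\mathrm{Var}\log\chi^2_\nu=\sum_{l\ge0}(\nu/2+l)^{-2}\le2/(\nu-1)$. Thus $\mathbb Eh_iq_i=\mathbb Eq_i^2=2/n$, and
$$\mathbb Ee_i^2\le\frac2{n-i}-\frac2n\le\frac{4i}{n^2}.$$
Since $ia_i\le\sum_la_l$, the last sum in (12) has second moment at most
$$\frac4{n^2}\sum_iia_i^2\le\frac4{n^2}\Big(\sum_ia_i\Big)^2\le\frac{(\mathrm{Tr}\,\Sigma+\mathrm{Tr}\,\Gamma)^2}{n^2}.$$

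**(3) The linear term.** Let $\Omega=\sum_ia_iv_iv_i^\top$. The first term of (12) is $\mathrm{Tr}[(\Sigma-\Omega)(WW^\top/n-I)]$. It is centered and has variance $2\|\Sigma-\Omega\|_F^2/n$. By polar decomposition, $\Omega=O\Gamma^{1/2}\Sigma^{1/2}$ for an orthogonal $O$. Hence
$$\|\Sigma-\Omega\|_F^2\le\|\Sigma\|_2\,\|\Sigma^{1/2}-O\Gamma^{1/2}\|_F^2=\|\Sigma\|_2\,\beta.\qquad∎$$

### A.4 Concentration of the Statistics $V_j$

**Lemma 2 (Whitened blocks).** *For a suitable absolute constant $\kappa$ and each $1\le j\le d_0$:*

*(a) $\mathbb EV_j\lesssim f_j+j/(n\sqrt{\gamma_j})$.*

*(b) With probability at least $0.99$, $f_j\lesssim\min\{\sqrt{\gamma_j}\,V_j+j/n,\ V_j+j\}$.*

*Proof.* Write $X,S,f,V,R$ for $X^{(j)},S_j,f_j,V_j,R_j$. If $j\le n/2$, Lemma 1 and (1) give $\|Q(X,I_j)-f\|_{L^2}\le f/20+Cj/n$. This implies both claims. Assume from now on that $j>n/2$, and let $s_i$ be the eigenvalues of $S$.

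**(1) The spherical integral.** For $z\ge0$ put
$$J(z)=\mathbb E_ue^{-z\|Xu\|^2/2},\qquad\xi(z)=\log\frac{J(z)}{\mathbb EJ(z)},\qquad\nu(z)=\sum_i\Big(\frac{zs_i}{1+zs_i}\Big)^2 .$$
Since $Xu\sim\mathcal N(0,S)$, we have $\mathbb EJ(z)=\prod_i(1+zs_i)^{-1/2}$.

Let $\rho$ be the inner product of two independent copies of $u$. A bivariate Gaussian integral and Bernoulli's inequality give
$$\mathbb Ee^{2\xi(z)}=\mathbb E\prod_i\Big(1-\rho^2\Big(\frac{zs_i}{1+zs_i}\Big)^2\Big)^{-1/2}\le\mathbb E(1-\rho^2)^{-\nu(z)/2}.$$
The density of $\rho$ is proportional to $(1-\rho^2)^{(n-3)/2}$, and $\int_{-1}^1(1-\rho^2)^a\,d\rho\asymp a^{-1/2}$ for $a\ge1$. So $\mathbb E(1-\rho^2)^{-n/4}\le C$.

By Jensen's inequality, $\mathbb Ee^{2\xi(z)}\le C^{2\alpha}$ whenever $\nu(z)\le\alpha n$ and $\alpha\le1/2$. Since $\mathbb Ee^{\xi(z)}=1$, Chebyshev's inequality lets us fix an absolute $\alpha\in(0,1/2]$ such that
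$$\nu(z)\le\alpha n\quad\Longrightarrow\quad\mathbb P(\xi(z)\ge-1)\ge0.999.\tag{13}$$
Set $\kappa^2=\alpha/330$. Then $\theta\le1/2$ and $1/\theta\asymp\sqrt{j/n}\asymp\sqrt{\gamma_j}$.

**(2) Proof of (a).** Let $A$ be the expression in square brackets in (4). Put $\theta'=\theta/(1+\theta)$, $y_i=\theta'(s_i-1)$ and $\Psi=\sum_i\psi(y_i)$. Then
$$A=\Psi+2\xi(\theta)+\theta'(R-\mathrm{Tr}\,S),\qquad\theta^2f\lesssim\Psi\lesssim\theta f,\tag{14}$$
where the inequalities come from (7). Also by (7), $\sum_iy_i^2\lesssim(1+\Psi)^2$. Hence
$$\mathrm{Var}(\theta'R)=\frac2n\sum_i(\theta'+y_i)^2\lesssim1+\Psi^2/n.\tag{15}$$
Since $\mathbb E\xi_+\le\mathbb Ee^\xi=1$, we get $\mathbb EA_+/\theta\lesssim f+\sqrt{j/n}$.

Writing $X=W+(S^{1/2}-I)W$ with $W$ standard Gaussian gives $\mathbb E(R-2j)_+\le2\sqrt{2j/n}+2f$. This proves (a).

**(3) Proof of (b).** With probability at least $0.999$, $|R-\mathrm{Tr}\,S|\le\mathrm{Tr}\,S/2$. Then
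$$f\le\mathrm{Tr}\,S+j\le2V+5j.$$
This is the second bound in (b). It also gives the first bound when $f\ge10j$.

So assume $f<10j$. Then $\mathrm{Tr}\,S\le22j$ and $R\le33j$. It suffices to prove $\theta^2f\lesssim A_++1$.

If $\nu(\theta)\le\alpha n$, then (13)–(15) give $A\ge\Psi/2-C$ with probability at least $0.998$. The claim follows from (14).

Otherwise, choose the deterministic $z<\theta$ with $\nu(z)=\alpha n$. The function $\varphi(a)=2\log J(a)+aR$ is convex and $\varphi'(0)=0$, so it is nondecreasing on $[0,\infty)$. Moreover,
$$\varphi(z)=\Psi'+2\xi(z)+z(R-\mathrm{Tr}\,S),\qquad\Psi':=\sum_i\psi(zs_i)\ge\frac{\nu(z)}2,$$
and $\mathrm{Var}(zR)\lesssim(1+\Psi')^2/n$. So with probability at least $0.998$,
$$\varphi(\theta)\ge\varphi(z)\ge\Psi'/2-C\ge\alpha n/5.$$
Finally, $\log(1+\theta)\ge\theta'$ and $\theta-\theta'\le\theta^2$ give
$$A\ge\varphi(\theta)-\theta^2R\ge\alpha n/5-33\kappa^2n=\alpha n/10\ge\theta^2f.\qquad∎$$

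### A.5 Auxiliary Lemma

**Lemma 3 (Decomposition into whitened blocks).** *We have $F\asymp f_0+\sum_{j=1}^{d_0}w_jf_j$.*

*Proof.* The mean and the coordinates beyond $d_0$ contribute exactly $f_0$ to $F$. So assume $\mu=0$ and $d_0=d$.

For any coupling $(x,y)$ of the two Gaussians,
$$\mathbb E\|x-y\|^2=\sum_jw_j\,\mathbb E\sum_{i\le j}(x_i-y_i)^2/\lambda_i\ge\sum_jw_jf_j.$$

For the converse, let $\bar\Sigma=(\Sigma+\Lambda)/2$. Take an optimal coupling $(x,y)$ and an independent copy $x'$ of $x$. The pair $((x+x')/\sqrt2,(y+x')/\sqrt2)$ shows that $B^2(\Sigma,\bar\Sigma)\le B^2(\Sigma,\Lambda)/2$. The triangle inequality then gives $B^2(\Sigma,\Lambda)\le12B^2(\bar\Sigma,\Lambda)$.

Let $E$ be the lower triangular Cholesky factor of $(S_d+I)/2$. Its leading $j\times j$ block $E_j$ is the Cholesky factor of $(S_j+I_j)/2$. For a standard Gaussian $z$, the coupling $(\Lambda^{1/2}Ez,\Lambda^{1/2}z)$ gives
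$$B^2(\bar\Sigma,\Lambda)\le\|\Lambda^{1/2}(E-I)\|_F^2=\sum_jw_j\|E_j-I_j\|_F^2 .$$
Since $E_{ii}\ge1+\log E_{ii}$,
$$\|E_j-I_j\|_F^2\le\mathrm{Tr}[E_jE_j^\top]-j-\log\det[E_jE_j^\top]=\mathrm{Tr}\,\psi\big((S_j-I_j)/2\big)\lesssim f_j,$$
where the last step is (7). ∎

## B PROOFS IN SECTION 6: MINIMAX REGRET

Put $\mathcal M=b\,\mathfrak R(L,U)/G$, $\ell=\log(ed)$ and $D=\lceil10\ell\rceil$.

### B.1 Proof of Theorem 3

The upper bound follows from Theorem 2 with $\delta=1/T$. Indeed, $\Phi$ is nondecreasing in $L$, and the failure event contributes at most $U$. For the lower bound we treat the three terms in turn, using Lemmas 4 and 5.

**(1) The first term.** Apply Lemma 4 with $n=0$ to the reference and to a translate of it with FD equal to $U$. This gives $\mathcal M\gtrsim bU\ge L+\tau$.

**(2) The second term.** Let $n=\lceil N\rceil$, $a=\sqrt{L/2}$ and $s=\sqrt{\lambda_1}+a$. Consider two Gaussians with covariance $\mathrm{diag}(s^2,\lambda_2,\dots,\lambda_d)$. Their means lie on the first axis, at $a$ and at $a+s/(2\sqrt n)$.

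The first has FD equal to $L$. The second has FD between $L+as/\sqrt n$ and $2(L+\lambda_1)\le U$. The KL divergence for $n$ samples is $1/8$, so the total variation distance is at most $1/4$. Lemma 4 gives $\mathcal M\gtrsim\sqrt{L(L+\lambda_1)N}$.

**(3) The third term: choosing a block.** Let $k$ attain the maximum in (2). If $\tau_k\le\tau/d^2$, then $\Phi\le\tau+\sqrt{L\tau}\lesssim\mathcal M$, and we are done.

Otherwise, since $\sum_{i\le d}1/i\le\ell$, some $j\ge k$ has $j\lambda_j\ge\tau_k/\ell$. Then $\lambda_1/\lambda_j\le d^3\ell$, so $\lambda_1,\dots,\lambda_j$ lie in $O(\ell)$ dyadic intervals. Hence there are $p\gtrsim j/\ell$ eigenvalues in an interval $[\lambda,2\lambda]$ with $\lambda\ge\lambda_j$. In particular, $k\lesssim\ell p$ and $\tau_k\lesssim\ell^2p\lambda$. With $q=p\wedge N$, this gives
$$\Phi\lesssim\ell^3\Theta,\qquad\Theta:=\min\big\{L\sqrt{pq},\ q\big(p\lambda+\sqrt{Lp\lambda}\big)\big\}.$$
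It remains to show that $\Theta\lesssim D^5\mathcal M$.

**(4) The third term: choosing parameters.** Let $K$ be the constant of Lemma 5, and let $n=\lfloor N\wedge(p/(K^3D^5))\rfloor$. If $n=0$, then $p\lesssim D^5$ and $\Theta\le Lp\lesssim D^5\mathcal M$.

Otherwise put $h=\sqrt{p/(KD^5n)}\ge K$. Then $q\lesssim D^5n$ and $\sqrt{pq}\lesssim D^5nh$.

*Case $L\le2Kp\lambda$.* Take $\zeta=0$ and $M=\lfloor\min\{p,Lh/\lambda\}/K\rfloor$. Then
$$\Theta\lesssim D^5n\min\{Lh,p\lambda\}\lesssim D^5n\lambda(M+1).$$
If $M\ge K$, Lemma 5 gives the claim. If $M<K$, then $n\lambda(M+1)\lesssim p\lambda\le\tau\lesssim\mathcal M$.

*Case $L>2Kp\lambda$.* Take $\zeta=\sqrt{L/(2Kp\lambda)}>1$ and $M=\lfloor p/K\rfloor\asymp p$. Then
$$\Theta\lesssim q\zeta\lambda p\asymp qL/\zeta.$$
If $K(1+\zeta^2D)\le M$, Lemma 5 gives the claim. Otherwise $p\lesssim\zeta^2D$. Since $q\le\sqrt{pN}$, we then have $\Theta\lesssim\sqrt D\,L\sqrt N\lesssim\sqrt D\,\mathcal M$ by step (2). ∎

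### B.2 From Testing to Regret

**Lemma 4 (Two priors).** *Let $x\le L$, and let $\Pi_0,\Pi_1$ be priors on Gaussians. Suppose that $\mathrm{FD}\le x$ under $\Pi_0$ and $x+\Delta\le\mathrm{FD}\le U$ under $\Pi_1$. Suppose also that the two marginal laws of $n\ge0$ samples are within total variation $1/4$. Then $\mathcal M\gtrsim\Delta\max\{b,\ n\wedge N\}$.*

*Proof.* Let $a=\min\{\lfloor n/b\rfloor+1,\lfloor T/G\rfloor\}$ and $T'=\lfloor2Ga/3\rfloor\le T$. Draw all models independently from $\Pi_1$. Some model $g$ is picked at most $2a/3$ times in expectation during the first $T'$ steps. So with probability at least $1/3$, it is picked fewer than $a$ times in these steps.

This event depends on model $g$ only through its first $b(a-1)\le n$ samples. If model $g$ is drawn from $\Pi_0$ instead, the event still has probability at least $1/12$. The instance then belongs to our class. On the event, the regret is at least $\Delta(T'-a+1)\ge\Delta Ga/6$. Finally, $ba\gtrsim\max\{b,n\wedge N\}$. ∎

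### B.3 Indistinguishable Covariances

**Lemma 5 (Spiked priors).** *There is an absolute constant $K$ with the following property. Suppose that $p$ eigenvalues of $\Lambda$ lie in $[\lambda,2\lambda]$, with $\lambda>0$. Let integers $M$ and $1\le n\le N$, and reals $h\ge K$ and $\zeta\in\{0\}\cup[1,\infty)$, satisfy*
$$K(1+\zeta^2D)\le M\le p/K,\qquad Kh^2D^5n\le p,\qquad K\lambda(\zeta^2p+M/h)\le L.$$
*Then $\mathcal M\gtrsim(1+\zeta)\lambda Mn$.*

*Proof.* Let $\Gamma$ be the block of $\Lambda$ formed by these eigenvalues, and put $s=1+\zeta$. Take $\pi_0,\pi_1$ from Lemma 6.

For $\iota\in\{0,1\}$, define $\Pi_\iota$ as follows. Draw $v_1,\dots,v_M\sim\pi_\iota$ and uniform unit vectors $u_1,\dots,u_M\in\mathbb R^p$, all independently. Put $H=\sum_iv_iu_iu_i^\top$, and let $S$ be the positive part of $I+H$. The model has mean zero, and its covariance is $\Lambda$ with the block $\Gamma$ replaced by $s^2\Gamma^{1/2}S\Gamma^{1/2}$.

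Let $\mathsf U=(u_1,\dots,u_M)$. For $M\le p/K$ and $K$ large, Theorem 5.58 of Vershynin (2012) gives
$$\mathbb P\big(\tfrac12I\preceq\mathsf U^\top\mathsf U\preceq2I\big)\ge1-2e^{-cp}.\tag{16}$$
Since $v_i\ge-1/4$, on this event $H$ and all its partial sums are $\succeq-I/2$. In particular, $S=I+H$. Under $\Pi_0$ this last identity always holds.

**(1) Total variation.** It suffices to compare $n$ samples from $\mathcal N(0,S)$. Switch the laws of the $v_i$ from $\pi_0$ to $\pi_1$ one at a time. At step $i$, condition on $H_{-i}=H-v_iu_iu_i^\top$. If $H_{-i}\succeq-I/2$, then
$$S=\tfrac12\big(I+2v_iu_iu_i^\top\big)+\big(\tfrac12I+H_{-i}\big),$$
and both summands are positive semidefinite. The data are then rescaled single-spike data plus independent noise.

Additional samples can only increase total variation, so we apply Lemma 7 with $nD$ samples. Its hypotheses hold for $K\ge576$, because then $2hD^2\le\frac1{12}\sqrt{p/(nD)}$. The total distance is at most $M(2^{1-D}+2e^{-cp})$. This is at most $0.1$, because $M\le p\le d$ and $p\ge K^2$.

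**(2) Separation of the scores.** When $S=I+H$, the definition of FD gives
$$\mathrm{FD}=\zeta^2\,\mathrm{Tr}\,\Gamma+s\zeta\,\mathrm{Tr}[\Gamma H]+s\beta,\qquad\beta=B^2(\Gamma^{1/2}S\Gamma^{1/2},\Gamma).$$
Put $f=B^2(S,I)$. Mapping couplings by $\Gamma^{\pm1/2}$ shows that $\lambda f\le\beta\le2\lambda f$. Also, $f\le\mathrm{Tr}|H|\le\sum_i|v_i|$.

The first two terms of FD have the same total expectation $x_0$ under both priors, and $x_0\lesssim\lambda\zeta^2p$. We have $\mathrm{Var}\,\mathrm{Tr}[\Gamma H]\le4\lambda^2MD$. So with probability at least $0.99$, their sum is within $\epsilon:=20s\zeta\lambda\sqrt{MD}$ of $x_0$. The hypotheses give $\epsilon\le20s\lambda M/\sqrt K$ and $\epsilon\lesssim\lambda\zeta^2p$.

Under $\Pi_0$ we have $\mathbb Ef\le2M/h$. So with probability at least $0.98$,
$$\mathrm{FD}\le x:=x_0+\epsilon+400s\lambda M/h.$$
Since $x\lesssim\lambda(\zeta^2p+M/h)$, we have $x\le L$ for $K$ large.

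Under $\Pi_1$, let $\mathcal J=\{i:v_i=1/4\}$. With probability at least $0.95$, all of the following hold: the event in (16), the deviation bound $\epsilon$, $|\mathcal J|\ge M/12$, and $\sum_i|v_i|\le200M$.

Consider the vectors $z$ in the range of $\mathsf U$ for which $\mathsf U^\top z$ is supported on $\mathcal J$. They form a space of dimension $|\mathcal J|$, and on it
$$z^\top Hz=\|\mathsf U^\top z\|^2/4\ge\|z\|^2/8.$$
Thus $H$ has at least $M/12$ eigenvalues that are at least $1/8$, and $f\ge cM$. For $K$ large,
$$x+\tfrac c2s\lambda M\le\mathrm{FD}\le x+400s\lambda M\le2L+\tau\le U.$$

**(3) Conclusion.** Condition each prior on its good event. The total variation distance becomes at most $0.1+0.02+0.05<1/4$. Lemma 4 applies with $\Delta=cs\lambda M/2$. ∎

### B.4 Auxiliary Lemmas

**Lemma 6 (Moment matching).** *For $h\ge2$, there are laws $\pi_0$ on $[0,hD^2]$ and $\pi_1$ on $[-1/4,hD^2]$ with equal moments up to order $D+1$, such that $\pi_1(\{1/4\})\ge1/6$. Under both laws, $0\le\mathbb Ev\le2/h$, $\mathbb Ev^2\le D$ and $\mathbb E|v|\le2$.*

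*Proof.* Put $a=1/4$ and $x_j=hj^2$ for $1\le j\le D$. Let
$$q(y)=\prod_{j=1}^D(1-y/x_j),\qquad P(y)=y(y^2-a^2)q(y).$$
Give each of the $D+3$ roots $y$ of $P$ the weight $\varpi(y)=a^2/P'(y)$. By Lagrange interpolation, $\sum_y\varpi(y)y^l=0$ for $0\le l\le D+1$.

We have $\varpi(0)=-1$ and $\varpi(\pm a)=1/(2q(\pm a))>0$, with $\varpi(a)\ge1/2$. Moreover,
$$|x_jq'(x_j)|=\frac{(D-j)!\,(D+j)!}{2(D!)^2}\ge\frac12,\qquad\text{so}\qquad|\varpi(x_j)|\le x_j^{-2}.$$
The negative and positive parts of $\varpi$ therefore have a common mass in $[1,3]$. Normalize them to obtain $\pi_0$ and $\pi_1$, respectively.

Under $\pi_0$, we have $\mathbb Ev\le\sum_j1/x_j\le2/h$ and $\mathbb Ev^2\le D$. Moment matching transfers these bounds to $\pi_1$. Finally, $|v|\le v+1/2$. ∎

**Lemma 7 (One spike).** *Let $D\le n\le p$. Let $P_v$ be the law of $n$ samples from $\mathcal N(0,I_p+vuu^\top)$, averaged over a uniform unit vector $u$. Suppose that two laws of $v$ on $[-1/2,\frac1{12}\sqrt{p/n}]$ have equal moments up to order $D$. Then the corresponding mixtures of $P_v$ are within total variation $2^{1-D}$.*

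*Proof.* All norms are taken under the standard Gaussian law $P_0$ on $\mathbb R^{p\times n}$. The likelihood ratio of a shift by a matrix $A$ has an orthogonal Hermite expansion $\sum_l\mathcal H_l(A)$. Here $\mathcal H_l$ is homogeneous of degree $l$ in $A$, and
$$\langle\mathcal H_l(A),\mathcal H_l(A')\rangle=\langle A,A'\rangle^l/l!.$$

Let $w$ be a uniform unit vector in $\mathbb R^n$, and put $g_l=\mathbb E_{u,w}\mathcal H_{2l}(uw^\top)$. Let $m_l(n)=n(n+2)\cdots(n+2l-2)$, the $l$-th moment of $\chi_n^2$. Since $\mathbb E\langle u,u'\rangle^{2l}=(2l-1)!!/m_l(p)$ for an independent copy $u'$,
$$\|g_l\|_{L^2}^2=\frac{((2l-1)!!)^2}{(2l)!\,m_l(p)\,m_l(n)}\le\frac1{m_l(p)\,m_l(n)}\le(pn)^{-l}.$$

It suffices to prove that, for all $v$ in the stated range,
$$\Big\|\frac{dP_v}{dP_0}-\sum_{l\le D}v^lm_l(n)\,g_l\Big\|_{L^1}\le2^{1-D},\tag{17}$$
because the polynomial has the same average under both laws of $v$.

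**(1) The case $v\ge0$.** The data are a standard Gaussian matrix plus $\sqrt{vR}\,uw^\top$, where $R\sim\chi_n^2$ is independent of $u$ and $w$. Given $R$, the likelihood ratio is $\sum_l(vR)^lg_l$, since the odd terms average to zero.

Put $z=vR/\sqrt{pn}$. If $z\le1/2$, truncating this series after $l=D$ has $L^1$ error at most $2z^{D+1}$. If $z>1/2$, the error is at most $1+\sum_{l\le D}z^l$. In both cases it is at most $3(2z)^{D+1}$.

Average over $R$, using $m_{D+1}(n)\le(3n)^{D+1}$. The error is at most $3(6v\sqrt{n/p})^{D+1}\le2^{1-D}$.

**(2) The case $-1/2\le v<0$.** The likelihood ratio is bounded, so it equals its Hermite series in $L^2$. Each Hermite coefficient is the expectation of a polynomial under $P_v$, and is therefore a polynomial in $v$. Case (1) identifies these polynomials, so
$$\frac{dP_v}{dP_0}=\sum_lv^lm_l(n)\,g_l.$$
Since $n\le p$, we have $\|m_l(n)g_l\|_{L^2}\le1$. The error in (17) is at most $\sum_{l>D}2^{-l}=2^{-D}$. ∎
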